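\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\iip}[1]{\langle\langle #1\rangle\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\trdeg}{trdeg}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

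\title{Ellipticity and uniqueness of closed-shell Hartree-Fock minimizers in Gaussian bases at almost every geometry of a sufficiently large molecule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theory of direct minimization assumes that the Hessian of the energy is elliptic at the minimizer. We prove this for the real closed-shell Hartree-Fock model with point nuclei in a fixed atom-centred Gaussian basis. The molecule must satisfy two explicit size conditions, and the tightest Gaussian on each atom must be of $s$ type; benzene in the cc-pVDZ basis qualifies. At almost every nuclear geometry, all local minimizers are then elliptic and the global minimizer is unique. Direct minimization with a small fixed step converges linearly to a local minimizer from almost every initial guess. The potential, the charges and the basis are not perturbed. If charges and basis parameters are algebraic numbers, the same holds at every rational geometry outside a proper algebraic subset. The almost-everywhere result on ellipticity extends to hybrid Kohn-Sham functionals evaluated by quadrature, at points where their formula is nonsingular. The proofs rest on the algebraic independence of the values of the Boys function.
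\end{abstract}

\section{Introduction}

Most computations of molecular electronic structure begin with a mean-field model. One places $M$ nuclei at positions $R=(R_1,\ldots,R_M)\in\R^{3M}$, attaches a tabulated set of Gaussian functions to each of them, and looks for $N$ doubly occupied orbitals of least energy in the space $V$ spanned by these functions. With $\cJ$ denoting the Hartree-Fock or a Kohn-Sham energy, the task is the following.\medskip

{\bf Problem 1:} Minimize
\begin{equation}\label{problem}
\cJ(\Phi),\qquad \Phi=(\varphi_1,\ldots,\varphi_N)\in V^N,\qquad \ip{\varphi_i,\varphi_j}=\delta_{ij}.
\end{equation}

The energy depends only on the span of $\Phi$, so it is a function on a Grassmann manifold $\cG$. At a minimizer $\Psi$ with Lagrange multiplier $\Lambda$, the Hessian of the Lagrangian is nonnegative on the tangent space. It is called \emph{elliptic} if, for some $c>0$,
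\begin{equation}\label{elliptic}
\iip{\cJ''(\Psi)\delta\Phi-\delta\Phi\Lambda,\ \delta\Phi}\ \ge\ c\,\|\delta\Phi\|^2\qquad\mbox{for all }\delta\Phi\in\cT_{[\Psi]}\cG .
\end{equation}
Schneider, Rohwedder, Neelov and Blauert \cite{srnb} showed that \eqref{elliptic} implies local linear convergence of preconditioned gradient methods, in $H^1(\R^3)$ as well as in Gaussian bases. They left open whether \eqref{elliptic} is true for the functionals of electronic structure theory, and they pointed out its connection with the open problem of uniqueness. Hypotheses of this kind also underlie discretization error estimates \cite{mt,ccm}, the analysis of self-consistent iterations \cite{ckl}, and the regularity of solutions in the nuclear coordinates \cite{bs}.

Unconditional results are scarce. Griesemer and Hantsch \cite{gh} proved uniqueness for closed-shell atoms whose nuclear charge is large compared with the number of electrons. Stubbs and Zworski \cite{sz} proved coercivity in a Hartree-Fock model of twisted bilayer graphene. Levitt \cite{levitt} obtained convergence of the gradient method without \eqref{elliptic}, but with a rate governed by an unknown {\L}ojasiewicz exponent. If the matrix of the Hamiltonian may be perturbed freely, uniqueness and ellipticity hold generically by arguments of Sard type, cf.\ \cite{dil}, and generic Hamiltonians are also the usual setting of algebraic geometry in quantum chemistry \cite{fss}. Such arguments say nothing about a given molecule. Its Hamiltonians form a family with only $3M$ parameters, which could lie entirely in the exceptional set.

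In this article we show that it does not. We consider real closed-shell orbitals and a fixed contracted Gaussian basis whose tightest primitive on each atom is of $s$ type. We require $M\ge n+3$, where $n$ is the largest number of polynomial factors sharing one exponent on one atom. We also require $K\ge 4K_*+3$, where $K$ is the number of basis functions and $K_*$ is the largest number on one atom. Under these conditions we prove the following.
\begin{enumerate}
\item[(i)] On an open set of geometries of full measure, every local minimizer of the Hartree-Fock energy is elliptic, and the global minimizer is unique (Theorem \ref{main}).
\item[(ii)] If the charges and basis parameters are algebraic numbers, as tabulated values are, this holds at \emph{every} rational geometry outside a proper algebraic subset of $\R^{3M}$ (Theorem \ref{arith}).
\item[(iii)] For hybrid functionals such as B3LYP, evaluated by quadrature, the local minimizers at which the formula for the functional is nonsingular are elliptic and have distinct energies, at almost every geometry (Theorem \ref{main}).
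\item[(iv)] At the geometries in (i) and (ii), direct minimization with any fixed preconditioner and a small fixed step converges linearly to a local minimizer from almost every initial guess (Theorem \ref{conv}).
\end{enumerate}

The missing parameters are supplied by transcendence. The energy is an affine function of many values $\theta_j$ of the Boys function. These numbers cannot be varied independently by moving the nuclei, but they are algebraically independent. There are therefore derivations of the field $\R$ which act as partial derivatives with respect to the $\theta_j$, and we may apply them to the optimality conditions at one fixed geometry. The transcendence tools are classical: they come from the work of Ax \cite{ax}, Rosenlicht \cite{ros}, Wilkie \cite{wilkie} and Kirby \cite{kirby}, and from the Siegel-Shidlovskii theorem. The remaining task is to show that the coefficients of the $\theta_j$ determine the minimizer. This is not automatic, because products of basis functions are linearly dependent and different integrals may contain the same $\theta_j$.

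Section \ref{grass} contains a geometric lemma on the Grassmann manifold. Section \ref{gauss} describes the functionals and their integrals, and section \ref{indep} constructs the derivations. The theorems are stated and proven in section \ref{results}. All of them concern a finite basis and functionals with a nonzero fraction of exact exchange, and none gives a numerical value for the constant in \eqref{elliptic}.

\section{Optimization on Grassmann manifolds}\label{grass}

\subsection{Basic notations and optimality conditions}

Let $V\subset L_2(\R^3)$ be a real space of dimension $K$, and let $0<N<K$. We identify operators on $V$ with their kernels in $V\otimes V$, and subspaces with their orthogonal projectors. The Grassmann manifold and its tangent spaces are then
$$\cG=\{\gamma=\gamma^T=\gamma^2,\ \tr\gamma=N\},\qquad \cT_\gamma\cG=\{X=X^T\mid\gamma X+X\gamma=X\},$$
and their dimension is $g:=N(K-N)$. In an orthonormal basis of $V$ we use the charts
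\begin{equation}\label{chart}
\gamma(\xi)=\Phi(\Phi^T\Phi)^{-1}\Phi^T,\qquad \Phi=\binom{I}{\xi},\qquad \xi\in\R^{(K-N)\times N},
\end{equation}
and those obtained by permuting the rows of $\Phi$. They are rational maps with rational coefficients.

Tangent vectors are the symmetric operators which exchange the range and the kernel of $\gamma$. Hence, for $f,v\in V$,
\begin{equation}\label{commute}
\ip{f,Xv}=0\ \mbox{ for all }X\in\cT_\gamma\cG\quad\Longleftrightarrow\quad[f\otimes v+v\otimes f,\gamma]=0 .
\end{equation}

At a critical point $\gamma$ of $\cJ$, the Hessian $H$ is a symmetric bilinear form on $\cT_\gamma\cG$, which may be computed in any chart. We call $\gamma$ \emph{stable} if $H$ is positive semidefinite, and \emph{elliptic} if $H$ is positive definite. Local minimizers are stable. For $X=\sum_i(\delta\varphi_i\otimes\psi_i+\psi_i\otimes\delta\varphi_i)$, the number $H(X,X)$ is the left hand side of \eqref{elliptic}, so the two notions of ellipticity agree.

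\subsection{Block diagonal directions}

Let $V=U_1\oplus\cdots\oplus U_M$ be a direct sum, not necessarily orthogonal. Put $K_A=\dim U_A$ and $K_*=\max_AK_A$. We call a symmetric operator \emph{block diagonal} if it lies in $\sum_AU_A\otimes U_A$. The integrals used below will not detect such operators, and we shall exclude them by counting dimensions. Consider the semialgebraic sets
\begin{align*}
\cZ_0&=\{(\gamma,X)\mid\gamma\in\cG,\ X\ne0\mbox{ block diagonal},\ X\in\cT_\gamma\cG\},\\
\cZ_1&=\{(\gamma,X)\mid\gamma\in\cG,\ X\ne0\mbox{ block diagonal},\ \gamma+X\in\cG\}.
\end{align*}
For the basic properties of semialgebraic sets we refer to \cite{bcr}.

\begin{lemma}\label{count}
If $K\ge4K_*+3$, then $\dim\cZ_0<g$ and $\dim\cZ_1<g$.
\end{lemma}

\begin{proof}
Let $(\gamma,X)\in\cZ_\tau$ with $\tau\in\{0,1\}$. Then $\tr X=0$ and $\gamma X+X\gamma=X-\tau X^2$. The symmetric operator $S=2\gamma-I+\tau X$ therefore satisfies
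$$SX+XS=0,\qquad S^2=I-\tau X^2,\qquad \tr S=2N-K .$$
Let $E_\lambda=\ker(X-\lambda)$. If $\tau\lambda^2=1$, then $S$ vanishes on $E_\lambda$. For any other eigenvalue $\lambda\neq0$, it maps $E_\lambda$ onto $E_{-\lambda}$ as $(1-\tau\lambda^2)^{1/2}$ times an isometry. Together with $\tr X=0$, this gives $\dim E_\lambda=\dim E_{-\lambda}$ for all $\lambda$. So $X$ has rank $2r$ with $1\le r\le K/2$. The trace of $S$ on the range of $X$ is zero. On $E_0$, the operator $S$ is thus a symmetric involution whose $+1$ eigenspace has dimension $N-r$.

For fixed $X$, the projector $\gamma$ is determined by this eigenspace and by the isometries $E_\lambda\to E_{-\lambda}$, $\lambda>0$. The admissible $\gamma$ hence form a set of dimension at most
$$(N-r)(K-N-r)+\tfrac12r(r-1)=g-\eta(r),\qquad \eta(r):=\tfrac12r(2K-3r+1).$$
The ranks of the blocks of $X$ add up to $2r$. So the block diagonal operators of rank $2r$ form a set of dimension at most $\min\{2rK_*,\ K(K_*+1)/2\}$. It remains to see that this is less than $\eta(r)$. For $r\le K/3$ we have $\eta(r)\ge r(K+1)/2>2rK_*$. For $K/3\le r\le K/2$, concavity gives
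$$\eta(r)\ \ge\ \min\Big\{\frac{K(K+1)}6,\frac{K(K+2)}8\Big\}\ =\ \frac{K(K+2)}8\ >\ \frac{K(K_*+1)}2 . $$
\end{proof}

\section{Minimization tasks in Gaussian bases}\label{gauss}

\subsection{Basis sets and energy functionals}

Nuclei are labelled by $A,B,C,D\in\{1,\ldots,M\}$ and have fixed charges $Z_A>0$. A \emph{geometry} is a tuple $R$ of pairwise distinct positions. Each nucleus $A$ carries a finite set $I_A$ of \emph{primitives} $a$ with pairwise distinct exponents $\zeta_a>0$. We write $R_a=R_A$ and
$$\chi_a(x)=e^{-\zeta_a|x-R_a|^2}.$$
To each primitive belongs a fixed finite dimensional space $\cP_a$ of real polynomials in $x-R_a$. It consists either of harmonic polynomials (spherical shells, including $sp$ shells) or of homogeneous polynomials of one degree (Cartesian shells). The atomic space $U_A$ is spanned by $K_A$ linearly independent contracted functions $\sum_{a\in I_A}f_a\chi_a$, $f_a\in\cP_a$, which move rigidly with the nucleus. Polynomial multiples of different $\chi_a$ are linearly independent, so the sum $V=\bigoplus_AU_A$ is direct. We put $n=\max_a\dim\cP_a$ and denote by $s(A)\in I_A$ the primitive with the largest exponent.

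\begin{assumption}\label{ass}
\begin{enumerate}
\item[(a)] For every $A$, the space $\cP_{s(A)}$ consists of the constants, and $\chi_{s(A)}$ occurs in at least one basis function.
\item[(b)] $M\ge n+3$, $\ K\ge4K_*+3$, and $0<N<K$.
\end{enumerate}
\end{assumption}

This assumption is in force from now on. Each symmetric operator on $V$ has a unique expansion
$$X(x,y)=\sum_{a,b}X^{ab}(x,y)\chi_a(x)\chi_b(y),\qquad X^{ab}\in\cP_a\otimes\cP_b,$$
with $X^{ba}(x,y)=X^{ab}(y,x)$. It is block diagonal if and only if $X^{ab}=0$ whenever $a$ and $b$ belong to different nuclei. If $b=s(B)$, then $X^{ab}$ does not depend on $y$, and we regard it as an element of $\cP_a$.

With $\rho(x)=\gamma(x,x)$, the energy per spin is
\begin{equation}\label{energy}
\begin{split}
\cJ(\gamma)={}&\tr\big(-\tfrac12\Delta\,\gamma\big)-\sum_CZ_C\int\frac{\rho(x)}{|x-R_C|}\,dx\\
&+\iint\frac{\rho(x)\rho(y)-\frac12c_x\gamma(x,y)^2}{|x-y|}\,dx\,dy+E_{xc}(\gamma).
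\end{split}
\end{equation}
We always assume $c_x\ne0$. The \emph{Hartree-Fock} functional is the case $c_x=1$, $E_{xc}=0$.

To include hybrid functionals, we fix a countable set of constants. We call $\gamma$ \emph{regular} if, near $\gamma$, the real function $E_{xc}$ is given by a finite formula of the following kind. It is built from the matrix coefficients of $\gamma$ in the given basis, the nuclear coordinates and the fixed constants. It uses arithmetic operations, the complex exponential and holomorphic branches of the logarithm. No denominator and no argument of a logarithm vanishes at $\gamma$.

Real powers, $\arctan$ and $\operatorname{arsinh}$ can be written in this way. For B3LYP or PBE0 with an atom-centred quadrature as in \cite{becke}, a point $\gamma$ is therefore regular whenever $\rho$ and $\nabla\rho$ are nonzero at all nodes. For Hartree-Fock every point is regular. \emph{By a critical point we always mean a regular one.}

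\subsection{Molecular integrals}

We recall the classical evaluation of the integrals in \eqref{energy}, see \cite{boys,md}. The \emph{Boys function} is the entire function
\begin{equation}\label{boys}
F(z)=\int_0^1e^{-zs^2}ds,\qquad 2zF'(z)+F(z)=e^{-z}.
\end{equation}
For two primitives $a,b$ we have $\chi_a\chi_b=\kappa_{ab}\,e^{-p|x-P|^2}$, where
$$p=\zeta_a+\zeta_b,\qquad P=\frac{\zeta_aR_a+\zeta_bR_b}p,\qquad\kappa_{ab}=e^{-\zeta_a\zeta_b|R_a-R_b|^2/p}.$$
For a second pair $c,d$ we write $q,Q$ in place of $p,P$, and we put $\omega=pq/(p+q)$. A polynomial factor $f$ is absorbed by the identity
$$f(x)e^{-p|x-P|^2}=\sum_kc_k(f;P)\,\partial_P^ke^{-p|x-P|^2},\qquad c_k(f;P)=\frac{(\partial^ke^{\Delta/4p}f)(P)}{(2p)^{|k|}\,k!},$$
which follows by completing the square for the generating function $f=e^{\xi\cdot x}$. For $u\neq0$ we define linear functionals on polynomials by
\begin{align*}
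\mu_{ab,C}(f)&=\sum_kc_k(f;P)\,|u|\,\partial^k|u|^{-1},&u&=P-R_C,\\
\mu_{ab,cd}(f\otimes h)&=\sum_{k,l}(-1)^{|l|}c_k(f;P)c_l(h;Q)\,|u|\,\partial^{k+l}|u|^{-1},&u&=P-Q .
\end{align*}
They depend rationally on $R$. Since $F(p|u|^2)=|u|^{-1}\int_0^{|u|}e^{-ps^2}ds$, the function $\partial^k_uF(p|u|^2)$ equals $(|u|\partial^k|u|^{-1})F(p|u|^2)$ plus a rational multiple of $e^{-p|u|^2}$. Differentiating Boys' formulas for $f=1$ therefore gives
\begin{align}
\int\frac{f\chi_a\chi_b}{|x-R_C|}\,dx&=\frac{2\pi\kappa_{ab}}p\Big(\mu_{ab,C}(f)F(p|u|^2)+\sigma e^{-p|u|^2}\Big),\label{nuc}\\
\iint\frac{f(x,y)(\chi_a\chi_b)(x)(\chi_c\chi_d)(y)}{|x-y|}\,dx\,dy&=\frac{2\pi^{5/2}\kappa_{ab}\kappa_{cd}}{pq\sqrt{p+q}}\Big(\mu_{ab,cd}(f)F(\omega|u|^2)+\sigma e^{-\omega|u|^2}\Big).\label{eri}
\end{align}
Here $\sigma$ stands for an expression which is linear in $f$ and rational in the coordinates and exponents. If $u=0$, the whole bracket is replaced by such an expression.

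We call the quadratic forms $p|P-R_C|^2$ and $\omega|P-Q|^2$ on $\R^{3M}$ the \emph{arguments} of the integrals. Let $w_1,\ldots,w_m$ be the distinct nonzero forms among them, and put $\theta_j=F(w_j(R))$. If all $w_j(R)$ are nonzero, collecting terms gives
\begin{equation}\label{split}
\cJ(\gamma)=\cJ_0(\gamma)+\sum_{j=1}^m\theta_j\,\ell_j(\gamma)+E_{xc}(\gamma),
\end{equation}
with polynomials $\cJ_0$ and $\ell_j$ of degree at most two.

By the \emph{data} we mean the following numbers: $\pi$, $c_x$, the charges, the exponents, the polynomial coefficients of the basis functions, the nuclear coordinates, the $\kappa_{ab}$ and the $e^{-w_j(R)}$. Let $\Bbbk$ be the countable field of all real numbers which are algebraic over the data. The overlap and kinetic energy integrals lie in $\Bbbk$. We fix the orthonormal basis of $V$ given by the Gram-Schmidt procedure. In this basis the subspaces $U_A$ and the polynomials $\cJ_0,\ell_j$ are defined over $\Bbbk$.

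In general several integrals contribute to one $\ell_j$. The tightest primitives escape this, whatever the exponents are.

\begin{lemma}\label{isolated}
Let $A,B,C,D$ be distinct nuclei, $a\in I_A$, $c\in I_C$, $b=s(B)$ and $d=s(D)$. Up to nonzero factors in $\Bbbk$, the following functions occur among the $\ell_j$:
\begin{gather}
\mu_{ab,C}(\gamma^{ab}),\label{type1}\\
\mu_{ab,cd}\Big(4\gamma^{ab}(x,x)\gamma^{cd}(y,y)-c_x\gamma^{ac}(x,y)\gamma^{bd}-c_x\gamma^{ad}(x,y)\gamma^{bc}(x,y)\Big).\label{type2}
\end{gather}
\end{lemma}

\begin{proof}
Insert the expansion of $\gamma$ into \eqref{energy}. By \eqref{nuc} and \eqref{eri}, the two expressions are, up to nonzero factors, the coefficients of $F$ arising from the pair $\{a,b\}$ with the nucleus $C$, and from the two pairs $\{a,b\}$, $\{c,d\}$. We have to show that no other integral has the same argument.

Every argument has the form $|\sum_Ex_ER_E|^2$ and determines the vector $x\in\R^M$ up to sign. For a pair of primitives, let $\nu$ be the probability vector with $P=\sum_E\nu_ER_E$. It has at most two nonzero entries. The vector of \eqref{nuc} is $\sqrt p\,(\nu-\mathbf 1_C)$, and that of \eqref{eri} is $\sqrt\omega\,(\nu-\tilde\nu)$, where $\tilde\nu$ belongs to the second pair. We mark the quantities of a competing integral by primes.

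For \eqref{type1}, the nonzero entries of $x$ are
$$x_A=\zeta_a/\sqrt p,\qquad x_B=\zeta_b/\sqrt p,\qquad x_C=-\sqrt p .$$
Among the integrals \eqref{nuc}, the vector $\pm x$ determines $C$, $p$, $\zeta_a$ and $\zeta_b$. Suppose that an integral \eqref{eri} has this vector. After exchanging its two pairs if necessary, $x=\sqrt{\omega'}(\nu'-\tilde\nu')$. Then $\nu'$ is positive at $A$ and $B$, so it belongs to primitives $a'\in I_A$ and $b'\in I_B$. As $\omega'<p'$, we get
$$\zeta_b=x_B\,|x_C|\ \le\ \sqrt{\omega'}\,\frac{\zeta_{b'}}{p'}\,\sqrt{\omega'}\ <\ \zeta_{b'},$$
contrary to $b=s(B)$.

For \eqref{type2}, the vector $x$ has four nonzero entries. A competing integral is therefore of the form \eqref{eri}, with one pair on $A,B$ and one on $C,D$. Summing the positive entries gives $\omega'=\omega$. Hence $\zeta_{b'}/p'=\zeta_b/p$ and $\zeta_{d'}/q'=\zeta_d/q$. The maximality of $\zeta_b$ and $\zeta_d$ yields $p'\le p$ and $q'\le q$. Since $1/p'+1/q'=1/p+1/q$, both are equalities, and all four primitives agree.
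\end{proof}

\subsection{Geometries in general position}

\begin{definition}\label{genpos}
A geometry $R$ is in \emph{general position} if the following holds.
\begin{enumerate}
\item[(G1)] The numbers $w_1(R),\ldots,w_m(R)$ are nonzero and pairwise distinct.
\item[(G2)] For $A\ne B$ and $a\in I_A$, the functionals $\mu_{as(B),C}$ with $C\notin\{A,B\}$ have no common nonzero null vector in $\cP_a$.
\item[(G3)] For $A\ne C$, $a\in I_A$ and $c\in I_C$, the functionals $\mu_{as(B),cs(D)}$ with distinct $B,D\notin\{A,C\}$ have no common nonzero null vector in $\cP_a\otimes\cP_c$.
\end{enumerate}
\end{definition}

These conditions involve only rational functions of $R$. They do not refer to any solution of Problem 1.

\begin{proposition}\label{zariski}
The geometries in general position form the complement of a proper algebraic subset of $\R^{3M}$.
\end{proposition}

\begin{proof}
Condition (G1) is a finite set of nontrivial polynomial inequalities. Each instance of (G2) and (G3) says that a matrix of rational functions has full column rank. It suffices to find, for each instance separately, one point where this is so.

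For (G2), put $\tilde f=e^{\Delta/4p}f$, so that $\mu_{ab,C}(f)=|u|\,\tilde f(P+\nabla/2p)|u|^{-1}$. For a homogeneous harmonic polynomial $h$ of degree $l$ one has
$$h(\nabla)|u|^{-1}=(-1)^l(2l-1)!!\,h(u)\,|u|^{-2l-1}.$$
Every polynomial is a sum of such $h$ and a multiple of $|\cdot|^2$. So $\mu_{ab,C}(f)$ vanishes for all positions $R_C$ only if $|x-P|^2$ divides $\tilde f(x)$.

If $f$ is harmonic, then $\tilde f=f$, and this forces $f=0$. If $\cP_a$ is homogeneous of degree $l$, take $R_A=0$ and $P=ty$ with $y\ne0$. Suppose there were normalized solutions $f_t$ for a sequence $t\to\infty$. A subsequence of $t^{-l}\tilde f_t(tx)$ would converge to a nonzero homogeneous polynomial divisible by $|x-y|^2$, which is impossible. In both cases we can thus fix $R_A$ and $R_B$ so that no $f\ne0$ is annihilated for all $R_C$. We then place the other $M-2\ge n$ nuclei one after another, each lowering the dimension of the common kernel until it is zero.

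For (G3), choose bases $f_i$ of $\cP_a$ and $h_j$ of $\cP_c$ whose leading homogeneous parts $f_i^0$, respectively $h_j^0$, are linearly independent. Keep $R_A,R_C$ fixed and let $R_B=ty_B$ for $B\notin\{A,C\}$. For $b=s(B)$ and $d=s(D)$ we have $P=t\lambda_By_B+O(1)$ and $Q=t\lambda'_Dy_D+O(1)$, with positive numbers $\lambda_B,\lambda_D'$. Choose the $y_B$ generically. Then $\lambda_By_B\ne\lambda_D'y_D$ for $B\neq D$, and all maximal minors of the matrices
$$\mathbf F=\big(f_i^0(\lambda_By_B)\big)_{B,i},\qquad \mathbf H=\big(h_j^0(\lambda_D'y_D)\big)_{D,j}$$
are nonzero. As $t\to\infty$, the term $k=l=0$ dominates, and
$$t^{-\deg f_i-\deg h_j}\,\mu_{ab,cd}(f_i\otimes h_j)\ \longrightarrow\ \mathbf F_{Bi}\mathbf H_{Dj}\qquad(B\ne D).$$
A null vector of the limit is a matrix $\Xi$ for which $\mathbf F\Xi\mathbf H^T$ is diagonal. Each column of this product then has at least $M-3\ge n$ zeros. Hence $\Xi\mathbf H^T=0$, and so $\Xi=0$. The rank is therefore full for large $t$.
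\end{proof}

\section{Independence of the molecular integrals}\label{indep}

A \emph{derivation} of a field is an additive map $\partial$ of the field to itself with $\partial(xy)=x\partial y+y\partial x$. No continuity is required. A derivation of $\R$ which vanishes on the data vanishes on $\Bbbk$.

\begin{definition}\label{dual}
A \emph{dual system} at the geometry $R$ consists of derivations $\partial_1,\ldots,\partial_m$ of $\R$ which vanish on the data and satisfy $\partial_j\theta_i=\delta_{ij}$. It is \emph{exponential} if the $\partial_j$ extend to derivations of $\C$ which vanish on the constants of $E_{xc}$ and satisfy $\partial_je^z=e^z\partial_jz$ for all $z\in\C$.
\end{definition}

A dual system exists if and only if $\theta_1,\ldots,\theta_m$ are algebraically independent over $\Bbbk$. Indeed, given the $\partial_j$, a polynomial relation of least degree could be differentiated to one of lower degree. Conversely, independent $\theta_j$ can be completed to a transcendence basis of $\R$ over $\Bbbk$, and the partial derivatives extend to the algebraic extension $\R$. Exponential systems are needed only when $E_{xc}\neq0$.

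\subsection{Almost every geometry}

We use the following result of Rosenlicht \cite[Proposition 4]{ros}, which goes back to Ax \cite{ax}. Let $\F$ be a subfield of $\C$, let $b_i\in\F$ be linearly independent over $\Q$, and let $u_i\in\C\setminus\{0\}$ and $v\in\C$. If
\begin{equation}\label{rosen}
\sum_ib_i\frac{du_i}{u_i}+dv=0
\end{equation}
in the space $\Omega_{\C/\F}$ of K\"ahler differentials, then $v$ and all $u_i$ are algebraic over $\F$.

\begin{proposition}\label{ray}
Let $w_1,\ldots,w_m$ be distinct positive numbers, and let $\cC\subset\C$ be countable. For all but countably many $t>0$ there are derivations $\partial_1,\ldots,\partial_m$ of $\C$ which map $\R$ to $\R$, vanish on $\cC\cup\{t\}$, and satisfy
$$\partial_je^z=e^z\partial_jz\quad(z\in\C),\qquad\partial_jF(w_it^2)=\delta_{ij}.$$
\end{proposition}

\begin{proof}
We may assume that $\cC$ contains the $w_j$ and is closed under conjugation. The first step follows ideas of \cite{wilkie,kirby}, the second follows \cite{ax}, and the third is Liouville's proof that the error function is not elementary.

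\emph{Step 1. For all but countably many $t$ there is a derivation $\delta$ of $\C$ with $\delta t=1$ and $\delta\cC=0$ which obeys the chain rule for $\exp$ and $F$.}

Consider the complex vector space generated by symbols $[z]$, $z\in\C$, modulo the relations
\begin{gather*}
[z+z']=[z]+[z'],\qquad[zz']=z[z']+z'[z],\\
[e^z]=e^z[z],\qquad[F(z)]=F'(z)[z],\qquad[c]=0\quad(c\in\cC).
\end{gather*}
If $[t]\ne0$, a linear form with value $1$ on $[t]$ gives $\delta$. Otherwise $[t]=0$ follows from finitely many relations, involving distinct numbers $z_1=t,z_2,\ldots,z_r$. Identify $[z_i]$ with $dx_i$. Each relation is then the differential at the point $(z_1,\ldots,z_r)$ of a function which vanishes there and has one of the forms
$$x_i+x_j-x_k,\qquad x_ix_j-x_k,\qquad e^{x_i}-x_j,\qquad F(x_i)-x_j,\qquad x_i-c .$$
We keep a maximal subset of these functions with independent differentials. The points of $\C^r$ where they vanish and have independent differentials form a complex manifold, and $t$ is a critical value of $x_1$ on it. There are countably many such manifolds. On each, the critical set of $x_1$ is analytic, and $x_1$ is constant on each of its countably many irreducible components. This proves the claim.

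Fix such $t$ and $\delta$. Put
$$\C_0=\ker\delta,\qquad\F=\C_0\big(t,e^{-w_1t^2},\ldots,e^{-w_mt^2}\big),\qquad G_j=tF(w_jt^2).$$
Then $\delta\F\subset\F$, and $\delta G_j=e^{-w_jt^2}$ by \eqref{boys}. In $\Omega_{\C/\F}$ let $\beta_z=e^{-z}de^z-dz$, which is $\Q$-linear in $z$. We claim that the $dG_j$ are linearly independent modulo the span of all $\beta_z$.

\emph{Step 2. If the claim fails, there are $c_j,b_i\in\C_0$, with some $c_j\ne0$, and $u_i,v\in\F$ such that}
\begin{equation}\label{liouville}
\sum_jc_je^{-w_jt^2}=\delta v+\sum_ib_i\frac{\delta u_i}{u_i}.
\end{equation}

Choose a relation $\sum c_jdG_j+\sum b_i\beta_{z_i}=0$ with some $c_j=1$ and with as few terms as possible. As $\delta\F\subset\F$, the rule $L(x\,dy)=\delta x\,dy+x\,d(\delta y)$ defines an additive map on $\Omega_{\C/\F}$. It annihilates all $dG_j$ and all $\beta_z$. So it produces the shorter relation $\sum\delta c_j\,dG_j+\sum\delta b_i\,\beta_{z_i}=0$. By minimality all $\delta c_j$ vanish. All $\delta b_i$ vanish as well, since otherwise one $\beta_{z_i}$ could be eliminated from the first relation.

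Expanding the $b_i$ in a basis of their rational span and changing the $z_i$ accordingly, we may take them linearly independent over $\Q$. The relation now has the form \eqref{rosen}, with $u_i=e^{z_i}$ and $v=\sum c_jG_j-\sum b_iz_i$. These numbers are therefore algebraic over $\F$. Applying $\delta$ to $v$ gives \eqref{liouville} in a finite Galois extension of $\F$. Its automorphisms commute with $\delta$. Averaging over them replaces $v$ and the $u_i$ by their trace and norms, up to rational factors in front of the terms, and gives \eqref{liouville} in $\F$.

\emph{Step 3. Equation \eqref{liouville} is impossible.}

Since $\delta t=1$, the number $t$ is transcendental over $\C_0$. For $r\ne0$ and $y\in\C_0(t)\setminus\{0\}$,
\begin{equation}\label{norat}
y'-2rty\notin\C_0 .
\end{equation}
Indeed, a pole of $y$ produces a pole, and a polynomial $y$ produces a polynomial of positive degree. Let $\Gamma\subset\R$ be the group generated by the $w_j$. The numbers $e^{-rt^2}$, $r\in\Gamma$, are linearly independent over $\C_0(t)$. Otherwise we could divide a shortest relation by one of its terms and apply $\delta$, and \eqref{norat} would give a shorter nontrivial one.

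Hence $\F$ embeds in the field of formal series $\sum_{r\in\Gamma}y_re^{-rt^2}$ with $y_r\in\C_0(t)$ and well-ordered support, on which $\delta$ acts termwise. A nonzero series can be written as $u=ye^{-rt^2}(1+\epsilon)$, where $\epsilon$ has positive support, and then
$$\delta u/u=y'/y-2rt+\delta\log(1+\epsilon).$$
So the right hand side of \eqref{liouville} is the derivative of a series plus an element of $\C_0(t)$. The coefficient of $e^{-w_jt^2}$ gives $c_j=y'-2w_jty$ for some $y\in\C_0(t)$. By \eqref{norat} all $c_j$ vanish, a contradiction.

\emph{Step 4.} By the claim there are linear forms on $\Omega_{\C/\F}$ which vanish on all $\beta_z$ and take the values $t\delta_{ij}$ on the $dG_i$. Composed with $d$, they are derivations with all the required properties, except that they may not preserve $\R$. We achieve this by passing to $z\mapsto\frac12(\partial_jz+\overline{\partial_j\bar z})$.
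\end{proof}

\begin{corollary}\label{ae}
If $R$ satisfies (G1), then $tR$ has an exponential dual system for all but countably many $t>0$. Almost every geometry has an exponential dual system.
\end{corollary}

\begin{proof}
Apply Proposition \ref{ray} to the numbers $w_j(R)$. Let $\cC$ consist of these numbers, the coordinates of $R$, the data which do not depend on the geometry, and the constants of $E_{xc}$ with their conjugates. The remaining data at $tR$ are obtained from $\cC\cup\{t\}$ by arithmetic operations and exponentials, so they are annihilated too.

The pairs $(R,t)$ excluded in Step 1 lie in a set of critical values which is a countable union of projections of locally closed subsets of spaces $\R^{3M}\times\C^r$. This set is $\sigma$-compact, and its section at each $R$ is countable. By Fubini's theorem, its section at some $t>0$ is a null set. For this $t$, the geometry $tR$ has an exponential dual system for almost every $R$.
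\end{proof}

\subsection{Algebraic geometries}

For individual geometries we use the Siegel-Shidlovskii theorem, see \cite{shid} or \cite[Theorem 1.1]{beukers}. Let $f_1,\ldots,f_r$ be $E$-functions which solve a linear system $f'=\mathbf Af$ with entries in $\overline\Q(z)$, and let $\xi\neq0$ be algebraic and not a pole of $\mathbf A$. Then
$$\trdeg_{\overline\Q}\big(f_1(\xi),\ldots,f_r(\xi)\big)=\trdeg_{\overline\Q(z)}(f_1,\ldots,f_r).$$
For algebraic $w$, both $e^{wz}$ and $F(wz)={}_1F_1(\frac12;\frac32;-wz)$ are standard examples of $E$-functions, and the independence of their values is classical \cite{shid}. The number $\pi$ is not covered by this theory. It causes the possible exception in the next statement.

\begin{proposition}\label{siegel}
Let $\Bbbk_0$ be the field generated by the real algebraic numbers and their exponentials. There is a set $\cE$ with at most one element such that the numbers $F(w)$, for all positive algebraic $w\notin\cE$, are algebraically independent over $\Bbbk_0(\pi)$.
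\end{proposition}

\begin{proof}
Take distinct positive algebraic numbers $w_1,\ldots,w_m$, and finitely many real algebraic numbers $r_i$ which include the $-w_j$. The functions $F(w_jz)$ are algebraically independent over $\overline\Q(z,e^{r_iz})$. Otherwise we could evaluate a relation at $z=t^2$, where $t$ is as in Proposition \ref{ray} with $\cC=\overline\Q$ and some coefficient of the relation does not vanish. This would contradict the existence of the derivations.

By \eqref{boys}, the functions $F(w_jz)$ and $e^{r_iz}$ solve a linear system whose only finite pole is $0$. We apply the Siegel-Shidlovskii theorem at $\xi=1$ to this system and to the exponentials alone, and subtract. It follows that the whole family $F(w)$, $w>0$ algebraic, is algebraically independent over $\Bbbk_0$.

If it stays independent over $\Bbbk_0(\pi)$, put $\cE=\emptyset$. If not, there are a finite set $W$ and $w_*\in W$ such that $F(w_*)$ is algebraic over $\Bbbk_0(\pi,F(w):w\in W\setminus\{w_*\})$. For every finite $W'\supset W$, the field $\Bbbk_0(\pi,F(w):w\in W'\setminus\{w_*\})$ then has transcendence degree at least $|W'|$ over $\Bbbk_0$. Its $|W'|$ generators are thus independent, and $\cE=\{w_*\}$ will do.
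\end{proof}

\section{Ellipticity and convergence results}\label{results}

\subsection{Main results}

\begin{definition}
A geometry is \emph{nondegenerate} if every stable critical point $\gamma$ of $\cJ$ is elliptic and satisfies $\cJ(\gamma)\ne\cJ(\gamma')$ for all other critical points $\gamma'$.
\end{definition}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $\cJ$ be given by \eqref{energy} with $c_x\ne0$, critical points being understood to be regular.
\begin{enumerate}
\item[(a)] Almost every geometry is nondegenerate. If $R$ is in general position, then $tR$ is nondegenerate for all but countably many $t>0$.
\item[(b)] For the Hartree-Fock functional, the nondegenerate geometries form an open set. At each of them there are finitely many local minimizers in $\cG$, all of them satisfy \eqref{elliptic}, and exactly one is a global minimizer. It depends analytically on $R$.
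\end{enumerate}
\end{theorem}

\begin{theorem}\label{arith}
Let Assumption \ref{ass} hold, and let $\cJ$ be the Hartree-Fock functional. Suppose that the charges, the exponents and the polynomial coefficients of the basis functions are algebraic numbers. Let $\cE$ be the set of at most one number from Proposition \ref{siegel}, which depends neither on the molecule nor on the basis. Then every geometry $R$ in general position with algebraic coordinates and with $w_j(R)\notin\cE$ for all $j$ is nondegenerate.

In particular, the rational geometries which fail to be nondegenerate lie in a proper algebraic subset of $\R^{3M}$.
\end{theorem}

Both theorems are consequences of the following statement.

\begin{proposition}\label{core}
Let Assumption \ref{ass} hold and $c_x\neq0$. Let $R$ be in general position and have a dual system, exponential if $E_{xc}\ne0$. Then $R$ is nondegenerate.
\end{proposition}

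The plan of the proof is as follows. Applying the $\partial_j$ shows that the $\ell_j$ do not change along a null vector of the Hessian, nor between two critical points of equal energy. The three-centre terms \eqref{type1} then fix the two-centre blocks of $\gamma$ which involve a tightest primitive. The exchange part of \eqref{type2} fixes all other two-centre blocks, provided that the entries $\gamma^{bd}$ are nonzero. That they are nonzero follows from stability. The one-centre blocks are treated by Lemma \ref{count}. Until the proof is complete, we assume the hypotheses of Proposition \ref{core}.

\subsection{Differentiating the optimality conditions}

We let derivations act entrywise on vectors and on matrices, the latter being taken in the orthonormal basis of $V$. We write $\ell'(\gamma)$ for the differential of a function $\ell$ on $\cG$.

\begin{lemma}\label{response}
At a critical point $\gamma$ we have $\partial_j\gamma\in\cT_\gamma\cG$ and
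\begin{align}
\partial_j\big(\cJ(\gamma)\big)&=\ell_j(\gamma),\label{hf}\\
H(\partial_j\gamma,X)&=-\ell_j'(\gamma)X\qquad\mbox{for all }X\in\cT_\gamma\cG.\label{cphf}
\end{align}
\end{lemma}

\begin{proof}
Write $\gamma=\gamma(\xi)$ in a chart \eqref{chart}. A rational function $f$ with coefficients in $\Bbbk$ which is defined at $\xi$ obeys the chain rule $\partial_j(f(\xi))=\nabla f(\xi)\cdot\partial_j\xi$. In particular $\partial_j\gamma$ is the tangent vector with coordinates $\partial_j\xi$.

An exponential derivation also satisfies $\partial_j\log z=\partial_jz/z$ for any value of the logarithm. By induction on the length of the formula, the chain rule then holds for $E_{xc}$. It holds for the partial derivatives of $E_{xc}$ as well, since they are given by formulas of the same kind. So \eqref{split} yields
\begin{align*}
\partial_j\big(\cJ(\xi)\big)&=\nabla\cJ(\xi)\cdot\partial_j\xi+\ell_j(\xi),\\
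\partial_j\big(\nabla\cJ(\xi)\big)&=\nabla^2\cJ(\xi)\,\partial_j\xi+\nabla\ell_j(\xi).
\end{align*}
Both claims follow from $\nabla\cJ(\xi)=0$.
\end{proof}

These identities have the form of the Hellmann-Feynman formula and of the linear response equations. No branch of critical points, and no invertibility of $H$, was needed to obtain them.

\subsection{Two-centre blocks of the density matrix}

Let $\cL$ be the $\Bbbk$-linear span of the $\ell_j$. The next lemma is an infinitesimal form of the argument of Hohenberg and Kohn \cite{hk}.

\begin{lemma}\label{hk}
Let $\gamma$ be a stable critical point and $\ell\in\cL$. If $\ell(\gamma)\in\Bbbk$, then $\ell'(\gamma)=0$.
\end{lemma}

\begin{proof}
Write $\ell=\sum v_j\ell_j$ with $v_j\in\Bbbk$, and put $\partial=\sum v_j\partial_j$ and $Y=\partial\gamma$. By \eqref{cphf} we have $\ell'(\gamma)=-H(Y,\cdot)$. Hence
$$0=\partial\big(\ell(\gamma)\big)=\ell'(\gamma)Y=-H(Y,Y).$$
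As $H$ is semidefinite, this implies $H(Y,\cdot)=0$.
\end{proof}

\begin{lemma}\label{nonzero}
Let $\gamma$ be a stable critical point, and let $b=s(B)$, $d=s(D)$ with $B\ne D$. Then $\gamma^{bd}\ne0$.
\end{lemma}

\begin{proof}
For each nucleus $E$, define $e_E\in V$ by requiring that $\ip{e_E,\varphi}$ be the coefficient of $\chi_{s(E)}$ in $\varphi\in V$. This vector is defined over $\Bbbk$. It is orthogonal to $U_A$ for $A\ne E$, but not to $U_E$. Thus the $e_E$ are linearly independent, and $\gamma^{bd}=\ip{e_B,\gamma e_D}$.

If $v\perp U_E$, the number $\ip{e_E,Xv}$ depends only on the blocks $X^{as(E)}$ with $a\notin I_E$. By (G2), these blocks vanish on the common kernel of the linear functions \eqref{type1}. Therefore
\begin{equation}\label{inL}
\big(X\mapsto\ip{e_E,Xv}\big)\in\cL\qquad\mbox{for all }v\in U_E^\perp\mbox{ defined over }\Bbbk .
\end{equation}

Suppose that $\gamma^{bd}=0$. By \eqref{inL}, Lemma \ref{hk} and \eqref{commute}, the projector $\gamma$ commutes with $e_B\otimes e_D+e_D\otimes e_B$. This operator has a single positive eigenvalue. It is simple, with eigenvector
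$$f_0=\|e_D\|\,e_B+\|e_B\|\,e_D .$$
So $f_0$ lies in $W=\ker(\gamma-\varepsilon)$ for $\varepsilon=0$ or $\varepsilon=1$.

Now let $f\in W\setminus\{0\}$ and $v\in V$ be defined over $\Bbbk$, and suppose that $X\mapsto\ip{f,Xv}$ lies in $\cL$. Its value at $\gamma$ is $\varepsilon\ip{f,v}\in\Bbbk$. By Lemma \ref{hk} and \eqref{commute}, the operator $f\otimes v+v\otimes f$ leaves $W$ invariant. Applying it to $f$ shows that $v\in W$.

With $f=f_0$, this observation and \eqref{inL} give $(U_B+U_D)^\perp\subset W$. In particular $e_C\in W$ for any third nucleus $C$. With $f=e_C$ we obtain $U_C^\perp\subset W$. Since $(U_B+U_D)\cap U_C=\{0\}$, these two orthogonal complements span $V$. Thus $\gamma=\varepsilon I$, contrary to $0<N<K$.
\end{proof}

\begin{lemma}\label{blocks}
Let $\gamma$ be a stable critical point. Suppose that either
\begin{enumerate}
\item[(i)] $X\in\cT_\gamma\cG$ and $\ell_j'(\gamma)X=0$ for all $j$, or
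\item[(ii)] $\gamma+X\in\cG$ and $\ell_j(\gamma+X)=\ell_j(\gamma)$ for all $j$.
\end{enumerate}
Then $X$ is block diagonal.
\end{lemma}

\begin{proof}
In both cases the linear functions \eqref{type1} vanish at $X$. By (G2) we get $X^{as(B)}=0$ whenever $a\notin I_B$.

Let $a\in I_A$ and $c\in I_C$ with $A\ne C$, and let $b=s(B)$, $d=s(D)$ for distinct $B,D\notin\{A,C\}$. We have just seen that $X^{ab}$, $X^{cd}$, $X^{ad}$, $X^{bc}$ and $X^{bd}$ vanish. The derivative of \eqref{type2} in case (i), and its increment in case (ii), therefore equals
$$-c_x\,\gamma^{bd}\,\mu_{ab,cd}(X^{ac}).$$
This is zero by hypothesis, and $c_x\gamma^{bd}\ne0$ by Lemma \ref{nonzero}. Now (G3) gives $X^{ac}=0$.
\end{proof}

\subsection{Proof of ellipticity and uniqueness}

\begin{proof}[Proof of Proposition \ref{core}]
The sets $\cZ_0$ and $\cZ_1$ are semialgebraic and defined over $\Bbbk$. We first note that
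\begin{equation}\label{small}
\trdeg_\Bbbk\Bbbk(\gamma,X)<g\qquad\mbox{for all }(\gamma,X)\in\cZ_0\cup\cZ_1 .
\end{equation}
Indeed, suppose that $g$ coordinates of a point of $\cZ_\tau$ are algebraically independent over $\Bbbk$. The projection of $\cZ_\tau$ to these coordinates is described by sign conditions on nonzero polynomials over $\Bbbk$. None of them vanishes at the projected point, which is therefore an interior point. This contradicts Lemma \ref{count}.

Let $\gamma$ be a stable critical point, and let $\cN$ be the space of block diagonal elements of $\cT_\gamma\cG$. By Lemma \ref{blocks}(i), the linear forms $\ell_j'(\gamma)$ span a space of dimension at least $g-\dim\cN$. By \eqref{cphf}, so do the vectors $\partial_j\gamma$. The derivations $\Bbbk(\gamma)\to\R$ which vanish on $\Bbbk$ form a space of dimension $\trdeg_\Bbbk\Bbbk(\gamma)$. Hence
\begin{equation}\label{large}
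\trdeg_\Bbbk\Bbbk(\gamma)\ \ge\ g-\dim\cN .
\end{equation}

Suppose that $\cN\ne\{0\}$. Choose a basis $X_i$ of $\cN$ defined over the countable field $\Bbbk(\gamma)$, and real numbers $t_i$ which are algebraically independent over this field. For $X=\sum t_iX_i$ we have $(\gamma,X)\in\cZ_0$, and \eqref{large} gives $\trdeg_\Bbbk\Bbbk(\gamma,X)\ge g$. This contradicts \eqref{small}. So $\cN=\{0\}$ and $\trdeg_\Bbbk\Bbbk(\gamma)\ge g$.

If $X$ is a null vector of $H$, then $\ell_j'(\gamma)X=0$ for all $j$ by \eqref{cphf}. Lemma \ref{blocks}(i) gives $X\in\cN$, that is, $X=0$. Thus $\gamma$ is elliptic.

Finally, let $\gamma'\ne\gamma$ be a critical point with $\cJ(\gamma')=\cJ(\gamma)$. Applying $\partial_j$ to this equality of real numbers and using \eqref{hf} gives $\ell_j(\gamma')=\ell_j(\gamma)$. By Lemma \ref{blocks}(ii) we have $(\gamma,\gamma'-\gamma)\in\cZ_1$, which again contradicts \eqref{small}.
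\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{zariski}, almost every geometry is in general position, and if $R$ is, then so is $tR$ for all but finitely many $t$. Part (a) now follows from Corollary \ref{ae} and Proposition \ref{core}.

For (b), note that in the orthonormal basis the Hartree-Fock energy is analytic in $(R,\gamma)$, and that $\cG$ is compact. Let $R$ be nondegenerate, and suppose that geometries $R^{(k)}\to R$ are not. Along a subsequence, one of two cases occurs. In the first, there are stable critical points with singular Hessian, and their limit is such a point at $R$, which is excluded. In the second, there are critical points $\gamma_k\ne\gamma_k'$ of equal energy, with $\gamma_k$ stable. Their limits must then be one and the same elliptic point, contrary to the uniqueness in the implicit function theorem. This proves openness.

The stable critical points at $R$ form a compact set of isolated points, so they are finite in number. They are exactly the local minimizers, and their energies are distinct. The unique global minimizer is continuous in $R$ by compactness, and analytic by the implicit function theorem.
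\end{proof}

\begin{proof}[Proof of Theorem \ref{arith}]
All data lie in $\Bbbk_0(\pi)$. By (G1) and the hypothesis, the $w_j(R)$ are distinct positive algebraic numbers outside $\cE$. By Proposition \ref{siegel} the $\theta_j$ are algebraically independent over $\Bbbk$. So there is a dual system, and Proposition \ref{core} applies. The excluded geometries lie in the algebraic set of Proposition \ref{zariski} or on one of the quadrics $w_j(R)=w_*$, $w_*\in\cE$.
\end{proof}

\subsection{Linear convergence of direct minimization}

We return to the basic algorithm of \cite{srnb}. Let $\cB$ be a fixed symmetric positive definite operator on $V$, applied to each orbital, and let $\alpha>0$.\medskip

\noindent\textit{\textbf{Algorithm 1: Projected gradient descent}}\smallskip
\hrule\smallskip
\noindent\textit{Given an orthonormal $\Phi^{(0)}\in V^N$, repeat for $k=0,1,\ldots$:}\\
\hspace*{1em}(1) \textit{With $\gamma_k$ the projector onto the span of $\Phi^{(k)}$, put $r_k=(I-\gamma_k)\cJ'(\Phi^{(k)})$.}\\
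\hspace*{1em}(2) \textit{Obtain $\Phi^{(k+1)}$ by orthonormalizing $\Phi^{(k)}-\alpha\cB^{-1}r_k$.}\smallskip
\hrule\medskip

\begin{theorem}\label{conv}
Let $\cJ$ be the Hartree-Fock functional at a nondegenerate geometry. There is $\alpha_0>0$ such that for each $\alpha\in(0,\alpha_0)$ and almost every $\gamma_0\in\cG$, the iterates of Algorithm 1 converge to an elliptic local minimizer $\gamma$. Moreover, for some $C>0$ and $\vartheta<1$,
$$\|\gamma_k-\gamma\|\le C\vartheta^k,\qquad 0\le\cJ(\gamma_k)-\cJ(\gamma)\le C\vartheta^{2k}.$$
\end{theorem}

\begin{proof}
Given nondegeneracy, the argument is standard; we follow \cite{levitt} and \cite{lee}. For small $\alpha$, one step is a smooth map $T_\alpha:\cG\to\cG$. As $T_0$ is the identity and $\cG$ is compact, $T_\alpha$ is a local diffeomorphism for small $\alpha$. Uniformly on $\cG$,
$$\cJ(\gamma_{k+1})=\cJ(\gamma_k)-\alpha\iip{r_k,\cB^{-1}r_k}+O(\alpha^2\|r_k\|^2),\qquad\|\gamma_{k+1}-\gamma_k\|=O(\alpha\|r_k\|).$$
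For small $\alpha$ we thus have $\sum\|r_k\|^2<\infty$ and $\cJ(\gamma_k)-\cJ(\gamma_{k+1})\ge c\|r_k\|\,\|\gamma_{k+1}-\gamma_k\|$, and the energy decreases strictly unless $r_k=0$. Since $\cJ$ is analytic, the {\L}ojasiewicz inequality implies that $\gamma_k$ converges \cite{ama}. Its limit is critical.

At a critical point $\gamma$, the derivative of $T_\alpha$ is $I-\alpha GH$, where $G=(I-\gamma)\cB^{-1}(I-\gamma)$ is positive definite on the tangent space. If $\gamma$ is not stable, this derivative has an eigenvalue greater than one. By the centre-stable manifold theorem, the orbits which stay in a small neighbourhood of $\gamma$ then lie in a submanifold of positive codimension. Countably many such neighbourhoods cover all unstable critical points, and preimages of null sets under $T_\alpha$ are null sets.

For almost every $\gamma_0$ the limit is therefore stable, and hence elliptic. For small $\alpha$ the eigenvalues of $I-\alpha GH$ then lie in $(0,1)$, which gives the first estimate. The second follows by Taylor expansion at $\gamma$.
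\end{proof}

\section{Further comments and conclusions}

{\bf Scope:} Under Assumption \ref{ass}, the ellipticity hypothesis of \cite{srnb} and the uniqueness of the ground state hold for closed-shell Hartree-Fock theory in Gaussian bases at almost every geometry. The same set of full measure can be used for countably many admissible bases and for all $N$ at once. We obtain no bound on the ellipticity constant which is uniform in the basis, so the question in $H^1(\R^3)$ is not settled here. Exact exchange enters in Lemma \ref{blocks}, and functionals with $c_x=0$, such as the LDA, are not covered. Neither are open shells, complex orbitals, or molecules too small for Assumption \ref{ass}.

{\bf Individual geometries:} A statement about almost every geometry need not apply to any input of a computer program, since the rational geometries form a null set. Theorem \ref{arith} closes this gap. For rational coordinates and algebraic basis parameters, general position can be decided in exact arithmetic, without solving Problem 1. We do not know whether $\cE$ is empty, and our proof does not locate its possible element. However, it is the same for all molecules and all bases. Consider any collection of Hartree-Fock problems which satisfy Assumption \ref{ass}, have algebraic charges, basis parameters and coordinates, and are in general position. If no two of them share a value $w_j(R)$, then at most one can fail to have a unique, elliptic minimizer.

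\section{Examples}

Part (a) of Assumption \ref{ass} holds for the usual all-electron basis sets, whose largest exponent on each atom belongs to the $1s$ contraction. For spherical shells of angular momentum at most $l$ one has $n\le(l+1)^2$, and $n\le2l+1$ if shells of different angular momentum share no exponent. Tabulated exponents and contraction coefficients are rational. The normalization constants of the primitives are algebraic multiples of the common factor $\pi^{-3/4}$, which does not affect $V$. So such bases also satisfy the hypothesis of Theorem \ref{arith}.

The cc-pVDZ basis \cite{dunning} has $l=2$, with $5$ functions on hydrogen and $14$ on carbon, nitrogen and oxygen. For molecules made of these elements, it suffices that $M\ge12$ and $K\ge59$. Benzene has $M=12$, $K=114$ and $N=21$. Cinchonidine, $\mathrm{C_{19}H_{22}N_2O}$, which was the test molecule of \cite{srnb} in a different discretization, has $M=44$, $K=418$ and $N=79$ when all electrons are kept. Theorems \ref{main} and \ref{arith} apply to both.

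General position cannot simply be omitted from these theorems. Place twelve equal nuclei at the vertices of a regular icosahedron, give each the same single $s$ function, and let $N=2$. Assumption \ref{ass} holds. Under the rotation group of the icosahedron, $V$ splits into real irreducible representations of dimensions $1,3,3,5$. It has no invariant plane, so the Hartree-Fock minimizer is not unique, whatever the size of the icosahedron.

\end{document}
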